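# Multi-Round Hiring under Algorithmic Monoculture: An Exact Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that screen applicants with the same algorithm pursue the same people and leave positions unfilled. Baek, Bastani and Chen (2025) analyze this congestion in a one-shot game, conclude that platforms must disclose it, and ask what happens when unsuccessful firms can try again. We give an exact answer. If hiring lasts $T$ rounds and acceptances are final, every equilibrium achieves at least a fraction $T/(T+R)$ of the hires of a central planner with $R$ interviews per position. No congestion information is disclosed. The bound holds in every finite market, with arbitrary scores, applicant preferences and correlated private signals, and it is tight for all integers $T,R\ge1$. For $R\ge2$, full disclosure cannot raise the worst-case fraction above $T/(T+R-1)$. The guarantee extends to applicants of unequal value in large markets. It fails when applicants can hold offers: deferred acceptance with a deadline can lose a constant fraction of welfare at every equilibrium, however many rounds it has. Releasing applicants in decreasing order of value restores approximate efficiency and also yields approximate stability.

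## 1 Introduction

Many employers obtain their assessments of applicants from the same few vendors. This *algorithmic monoculture* (Kleinberg and Raghavan, 2021) creates a coordination problem. Several firms spend an interview on an applicant who can take only one job, while other qualified applicants are never approached.

The theory of this problem has two endpoints. Peng and Garg (2024) assume that the market reaches a stable matching, so all congestion has been resolved. Baek, Bastani and Chen (2025) give firms a single attempt. They find that equilibrium play is far better than naive play, but argue that firms cannot compute best responses unless the platform reveals the competition for each applicant. The first open direction they list is the range between these endpoints, where firms have a limited number of attempts.

Consider $N$ firms and $N$ applicants who all pass interviews. If every firm works down the same ranking, the market makes one hire per round. Randomizing helps at first, but soon most approaches go to people who have already taken a job. Strategic firms may also delay or herd on correlated hints, and each firm that succeeds stops searching. It is not evident that a number of rounds independent of $N$ brings *every* equilibrium close to efficiency.

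We show that it does. In this example at most $N/(T+1)$ positions remain vacant in expectation after $T$ rounds. More generally, we determine the exact worst-case rate at which rounds of selfish hiring substitute for centrally planned interviews.

### 1.1 Summary of Results

**An exact welfare guarantee.** Let $\mathrm{OPT}(R)$ be the benchmark for a planner with $R$ interviews per position. Every equilibrium of the $T$-round game satisfies
$$\mathrm{SW}\ \ge\ \frac{T}{T+R}\,\mathrm{OPT}(R)$$
(Theorem 3.1), and the constant cannot be improved (Theorem 3.2). Among markets where $R$ interviews per position achieve the first best, the Price of Anarchy is therefore exactly $1+R/T$.

**Best responses are unnecessary.** The proof uses one deviation: keep the current strategy until a random round, then sample applicants from a fixed public distribution. The guarantee holds whenever no firm gains from this change.

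**Congestion information.** Showing firms all past activity, and even their rivals' current choices, improves the worst case by no more than replacing $R$ with $R-1$ (Theorem 4.1). If the platform discloses completed hires, the loss per position remains of order $R/T$, up to a logarithm (Theorem 4.2).

**Extension: unequal values.** When applicants differ in value and participants are independent, the same fraction holds up to an additive error of $T\sqrt N/R$ (Theorem 5.1).

**Extension: open offers and stability.** If applicants can hold offers until a deadline, no number of rounds guarantees efficiency (Proposition 5.2). A staggered release of applicants makes every equilibrium approximately efficient and stable (Theorem 5.3).

### 1.2 Implications

**Value of repeated attempts.** A platform that cannot share congestion information can still support a nearly efficient market. It takes $R/\varepsilon$ rounds to come within a fraction $\varepsilon$ of the planner, whatever the size of the market.

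**Value of final decisions.** Extra rounds help when they settle something. If every acceptance is provisional, all the important collisions can occur in the last round.

### 1.3 Related Work

**Algorithmic monoculture.** Our scores, decision schemes and objective come from Baek et al. (2025). They prove that the one-shot Price of Anarchy tends to 1 as capacity vanishes, or as the number of firms grows with a fixed applicant pool. Our bound also covers balanced markets. Kleinberg, Sinanaj and Tardos (2026) prove a tight bound of 2 for a different game, in which firms choose sources of advice and then hire serially.

**Selfish search.** The case $T=R=1$ recovers the factor 2 familiar from valid utility games (Vetta, 2002) and credit allocation (Kleinberg and Oren, 2011). The closest multi-round analysis is by Korman and Rodeh (2018). They bound the Price of Anarchy of a search for one treasure by constants independent of the horizon. Their searchers' payoffs are additive over visits. In hiring, successful firms leave, so search effort dries up as the market clears.

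**Congestion in matching markets.** Roth and Xing (1997) identified limited time for offers as a bottleneck. Beyhaghi, Saban and Tardos (2017) prove a factor 2 for deferred acceptance with strategic short lists in a two-tier market. Albrecht, Decreuse and Vroman (2023) study search when filled vacancies remain listed. Almost stable matchings can be computed in few rounds (Floréen et al., 2010; Ostrovsky and Rosenbaum, 2015; Chang and Chatterjee, 2026), but those algorithms assume obedient agents. To our knowledge, no earlier result gives a tight loss that vanishes with the number of rounds and holds for all equilibria.

**Techniques.** Comparing selfish agents with a planner who has fewer resources follows Roughgarden and Tardos (2002). Our main inequality is a smoothness inequality (Roughgarden, 2015) whose deviation depends on the player's own strategy. Imitating equilibrium play before deviating appears in Syrgkanis and Tardos (2012). The new ingredient is a distribution of restart times under which the errors telescope exactly. Lemma A.1 is the usual monotonicity of immediate acceptance (cf. Kojima and Ünver, 2014). Section 5.1 uses the threshold decomposition from prophet inequalities (Samuel-Cahn, 1984).

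## 2 Model

There are $N$ firms, each with one position, and $m$ applicants. Hiring lasts $T$ rounds.

**Applicants and scores.** Applicant $a$ has a pass probability $p_a\in[0,1]$, common to all firms. Given $p$, each interview with her is an independent trial that she passes with probability $p_a$. The vector $p$ may be random, with a publicly known law, and $s_a=\mathbb E p_a$ is her score. The two schemes of Baek et al. are special cases:

1. **Correlated:** $p_a\in\{0,1\}$, independently across applicants.
2. **Independent:** $p_a=s_a$.

**Interview and hiring process.** In each round, every vacant firm interviews one applicant or stays idle. A pass produces an offer. A free applicant who receives offers accepts the one she ranks highest, and the hire is final. An applicant who is already hired declines.

When applicants are indifferent among firms, as in the baseline of Baek et al., rankings only break ties. The process is then deferred acceptance with ties resolved in favor of the offer already held.

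**Information.** Nature draws a *state* from an arbitrary distribution with finite support. The state consists of $p$, each applicant's strict ranking of firms, and one private signal for each firm and round. A firm sees its signal at the start of that round. Otherwise it observes only its own interview results and whether it has hired. In particular, it is not told who has left the market or why an offer was declined. We call this *no disclosure*.

**Utility and social welfare.** Firm $i$'s utility $u_i$ is its probability of hiring. Social welfare $\mathrm{SW}=\sum_i u_i$ is the expected number of hires.

**Solution concepts.**

1. **Naive:** all vacant firms work down the same ranking.
2. **Equilibrium:** a Bayes–Nash equilibrium in mixed strategies. One exists because the game is finite. Since signals are arbitrary, correlated equilibria are included.
3. **Centralized:** for $R>0$ and weights $z\ge0$ with $\sum_a z_a=NR$, define
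$$X_z=\min\Big\{N,\ \sum_a\min(1,z_ap_a)\Big\},\qquad \mathrm{OPT}(R)=\max_z\ \mathbb E X_z .$$

**Proposition 2.1.** *Consider a planner who knows the law of $p$, conducts at most $NR$ interviews, and may place any applicant who passes in any vacant position. If the interviews are fixed in advance, the expected number of hires is at most $\mathrm{OPT}(R)$. Under the correlated and independent schemes, this also holds for adaptively chosen interviews.*

Under either scheme, $\mathrm{OPT}(R)$ thus bounds what such a planner achieves by controlling all firms for $R$ rounds. The case $R=1$ corresponds to the Centralized solution of Baek et al. All proofs are in Appendix A.

## 3 Social Welfare

### 3.1 Price of Anarchy

Fix weights $z$ as above. To *restart at round $t$* means to follow one's strategy before round $t$ and, in each round from $t$ on, to interview an independently drawn applicant, choosing $a$ with probability $z_a/(NR)$. Restarting at $T+1$ changes nothing. Given a strategy $\sigma_i$, let $\sigma_i^z$ restart at an independent random round $\tau$, where
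$$\Pr(\tau=1)=\frac{R}{T+R},\qquad \Pr(\tau=t)=\frac1{T+R}\quad(2\le t\le T+1).$$

**Theorem 3.1.** *With no disclosure, every strategy profile $\sigma$ and every $z$ satisfy*
$$\sum_{i=1}^N u_i(\sigma_i^z,\sigma_{-i})\ \ge\ \frac{T}{T+R}\,\mathbb E X_z. \tag{1}$$
*Consequently, every equilibrium has $\mathrm{SW}\ge \frac{T}{T+R}\mathrm{OPT}(R)$ for all $R>0$.*

The idea is as follows. Suppose welfare falls short of the benchmark although the firms vacant after round $t$ do not want to restart. Then many promising applicants are free, and sampling from round $t+1$ often fails to reach one. So starting one round earlier adds a definite amount to the success probability. These additions accumulate over all $T$ rounds. Their total is the value of sampling from the beginning, which no firm's equilibrium utility can be below.

For example, suppose that under the independent scheme at least $N$ applicants have score $s$ or more. Then $\mathrm{OPT}(1/s)=N$, so every equilibrium has expected vacancy rate at most $1/(1+sT)$. Taking $R=T$ instead gives a factor 2 against a planner with the same horizon, in any market.

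**What firms need to compute.** Let $z$ be optimal. If no firm gains more than $\varepsilon$ from $\sigma_i^z$, then (1) gives $\mathrm{SW}\ge\frac{T}{T+R}\mathrm{OPT}(R)-N\varepsilon$. Because (1) holds for every profile, the same is true of averages over repeated hiring seasons. A firm needs to compare two success probabilities, and never needs to estimate the competition for a particular applicant.

**Price of Naive Selection.** Naive play makes at most one hire per round. Every equilibrium therefore has at least $\mathrm{OPT}(R)/(T+R)$ times its welfare.

### 3.2 Tightness

**Theorem 3.2.** *For all integers $T,R\ge1$, the supremum of $\mathrm{OPT}(R)/\mathrm{SW}$ over markets with no disclosure and their equilibria is exactly $1+R/T$. It is approached in markets where $\mathrm{OPT}(R)$ is the first best.*

The construction uses correlated signals. The bound is also nearly attained in a market with no signals at all.

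**Proposition 3.3.** *Fix integers $T,R\ge1$. Take the correlated scheme with $NR$ applicants of score $1/R$, independent uniform rankings and no signals. Interviewing distinct uniformly random applicants is an equilibrium. As $N\to\infty$, we have $\mathrm{OPT}(R)/N\to1$, while the vacancy rate tends to at least $R/(R+T+1+\ln T)$.*

## 4 Congestion Information

We next ask how much disclosure can improve the guarantee. Under *full disclosure*, a firm sees all earlier interviews, results and hires. We also let a deviating firm see its rivals' choices in the current round before making its own.

**Theorem 4.1.** *For all integers $T\ge1$ and $R\ge2$ and every $\varepsilon>0$, some market has a profile with*
$$\mathrm{OPT}(R)/\mathrm{SW}\ \ge\ (1-\varepsilon)\big(1+(R-1)/T\big)$$
*that is an equilibrium under full disclosure and under every policy that reveals less.*

This is a worst-case statement, and disclosure can help greatly in particular markets. Suppose that $m\ge N$, everyone passes, rankings are independent and uniform, there are no signals, and hired applicants are delisted. A random listed applicant has at most one rival offer in expectation. By Jensen's inequality she accepts with probability at least $1/2$, so the equilibrium vacancy rate is at most $2^{-T}$.

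Disclosure also lets firms react to one another's deviations, so Theorem 3.1 does not carry over automatically. Say that a policy *discloses only hires* if each firm's signal is a function of the state, its own history and the hires completed so far. This includes delisting, and telling a firm that its candidate was already taken.

**Theorem 4.2.** *Under any policy that discloses only hires, for $T\ge R$, every equilibrium satisfies*
$$\mathrm{SW}\ \ge\ \mathrm{OPT}(R)-N\,\frac RT\Big(1+\ln\frac TR\Big).$$

## 5 Extensions

In this section we use the independent scheme with no disclosure. Hiring applicant $a$ is now worth a public value $v_a\in[0,1]$ to any firm, and welfare is the expected total value hired. Writing $x_a=z_as_a$, the benchmark becomes
$$\mathrm{OPT}_v(R)=\max\Big\{\sum_a v_ax_a:\ z\ge0,\ \ x_a\le1,\ \ \sum_a x_a\le N,\ \ \sum_a z_a\le NR\Big\}. \tag{2}$$

### 5.1 Applicants of Unequal Value

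A successful random interview can now hurt a firm, by filling its position with a poor hire. Thresholds that decline over time remove this problem.

**Theorem 5.1.** *Suppose the firms' signal sequences and the applicants' rankings are mutually independent. Then every equilibrium satisfies*
$$\mathrm{SW}\ \ge\ \frac{T}{T+R}\,\mathrm{OPT}_v(R)-\frac{T\sqrt N}{R}.$$

Rankings need not be uniform or identically distributed, so tiered firms are covered.

### 5.2 Open Offers and Stability

With *open offers*, an applicant holds her best offer so far and drops it if a better one arrives. A firm is inactive while its offer is held, and becomes vacant when it is dropped. Held offers become hires after round $T$. This is deferred acceptance (Gale and Shapley, 1962) with a deadline.

**Proposition 5.2.** *With open offers, the following hold for every $T$.*

1. *With $N$ identical applicants who always pass and rank firms independently and uniformly, some equilibrium fills only a fraction $1-(1-1/N)^N$ of positions.*
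2. *For every $\varepsilon>0$, there is a two-firm market in which every equilibrium has $\mathrm{SW}\le(7/8+\varepsilon)\mathrm{OPT}_v(1)$.*

In the second market, a firm that knows it is favored pursues a long shot until the last round. Its rival is then displaced too late to recover, much as in last-minute bidding (Roth and Ockenfels, 2002).

The common evaluation offers a remedy. Under *staggered release*, the platform sorts applicants by decreasing value and cuts the list into consecutive batches $A_1,\dots,A_T$. Batch $A_t$ can be approached only in round $t$. Each applicant then sees all her offers at once, so open and final offers coincide.

Let $w_i$ be the value that firm $i$ hires, with $w_i=0$ if it stays vacant. The *blocking gain* of applicant $a$ is
$$b(a)=s_a\,\mathbb E\sum_i (v_a-w_i)^+\,\mathbf 1\{a\text{ is unhired or prefers }i\text{ to her employer}\}.$$
When everyone passes, $\sum_a b(a)=0$ exactly when the outcome is almost surely stable.

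**Theorem 5.3.** *Let $z$ be optimal in (2). Suppose each batch has at most $\beta$ applicants and total $z$-weight at most $\zeta$. For arbitrarily correlated rankings and signals, every equilibrium under staggered release satisfies*
$$\sum_a b(a)\le\beta N\qquad\text{and}\qquad \mathrm{SW}\ge \mathrm{OPT}_v(R)-\sqrt{\zeta N}.$$
*For even $T$, the batches can be chosen with $\beta\le\lceil 2m/T\rceil$ and $\zeta\le 2NR/T+\max_a z_a$.*

If $T\le m$ and no weight exceeds $NR/T$, the average blocking gain per firm–applicant pair is $O(1/T)$. The welfare loss per position is then $O(\sqrt{R/T})$.

## 6 Conclusion and Discussion

With final offers, the congestion caused by a shared algorithm disappears at an exact worst-case rate that does not depend on market size, and no disclosure is needed. We close with the assumptions behind this conclusion.

**One position per player.** Baek et al. let each firm interview a continuum of applicants. We treat each position as a separate player. Employers that coordinate many positions can detect and respond to rivals' deviations, and our theorems do not cover them.

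**Common pass probabilities.** This assumption is essential. Suppose firm 1 can hire $a$ or $b$, firm 2 can hire only $a$, and $a$ prefers firm 1. Then firm 1 hiring $a$ at once is an equilibrium with half the optimal welfare, for every $T$. The common standard that causes congestion is also what lets any vacant firm make up for a missed hire.

**Repeated interviews.** A second interview between the same pair is a new trial given $p$. Under the correlated scheme, it simply repeats the first result.

**Values with correlated information.** Theorem 5.1 needs independence, and Theorem 5.3 needs the platform to stagger its release. The worst-case rate with unequal values, correlated signals and no intervention remains open.

## A Proof of Main Results

Generate firm $i$'s round-$t$ interview result from an independent uniform variable $U_{i,t}$: applicant $a$ passes if $U_{i,t}<p_a$. Let $\omega$ consist of the state, these variables and the firms' private randomization.

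With no disclosure, $\omega$ and a firm's strategy determine its *script*: whom it interviews in each round, and with what result, if it is still vacant. The script does not depend on other firms' actions, since a vacant firm has had all its offers declined.

For a given profile, the *original run* is the outcome at $\omega$. In that run, let $F_t$ be the set of applicants free after round $t$, and $H_t$ the number of hires by then, with $H_0=0$. Whenever a deviating firm conducts an interview outside its script, we generate the result with new independent randomness. This does not change its expected utility.

### A.1 Proof of Proposition 2.1

Suppose $a$ receives $z_a$ interviews, fixed in advance. Given $p$, she passes at least once with probability at most $\min(1,z_ap_a)$. Jensen's inequality for $\min(N,\cdot)$ bounds expected hires by $\mathbb E X_z$. Increasing $z$ until it sums to $NR$ only raises this bound.

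For an adaptive planner under the independent scheme, let $z_a$ be the expected number of interviews with $a$. Her expected number of passes is $z_as_a$, so she is hired with probability at most $\min(1,z_as_a)$. The same bound follows.

Under the correlated scheme, repeated interviews are useless. We claim that with $k$ interviews, choosing the $k$ highest scores maximizes the expectation of any nondecreasing function of the number of passes. By induction, after any first interview and either result, it is optimal to choose the $k-1$ highest remaining scores. So some optimal policy is fixed in advance, and among such policies the top $k$ dominate stochastically. The first paragraph now applies. ∎

### A.2 Proof of Theorem 3.1

**Lemma A.1.** *Fix scripts and rankings. Run the process from vacant and free sets $(V,F)$, and also from $(V',F')$ with $V'\subseteq V$ and $F'\supseteq F$. Both inclusions hold after every round.*

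*Proof.* It suffices to consider one round. An applicant of $F$ who stays free in the first run has no offer from $V$. She therefore has none from $V'$ and stays free in the second run. Now suppose a firm $j\in V'$ hires $a$ in the first run. Then $a\in F\subseteq F'$, and she prefers $j$ to every other firm of $V\supseteq V'$ that makes her an offer. So $j$ hires her in the second run too. ∎

*Proof of the theorem.* Condition on $\omega$, write $X=X_z$, and set
$$h_t=\frac{(X-H_t)^+}{NR},\qquad G_t=1-\prod_{r=t}^T(1-h_r),\qquad G_{T+1}=0 .$$
Since $X\le\sum_a z_a=NR$, we have $h_t\in[0,1]$.

Suppose firm $i$ alone deviates. A declined offer affects nobody, so while $i$ is vacant the rest of the market evolves as if $i$ were absent. By Lemma A.1, every $a\in F_t$ is also free after round $t$ in the run without $i$. Such an applicant has no other offer through round $t$, and would accept one from $i$. Hence, whatever $i$ has drawn earlier, sampling in round $t$ succeeds with probability at least
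$$\frac1{NR}\sum_{a\in F_t}z_ap_a\ \ge\ \frac1{NR}\Big(\sum_a\min(1,z_ap_a)-H_t\Big)^+\ \ge\ h_t. \tag{3}$$

Let $D_t$ be the sum over firms of the conditional utility from unilaterally restarting at $t$. The $H_{t-1}$ firms that hire before round $t$ still do so. By (3), each of the others hires with probability at least $G_t$. Thus
$$D_t\ge H_{t-1}+(N-H_{t-1})G_t\qquad(1\le t\le T+1).$$
In particular, $D_1\ge NG_1$. For $1\le t\le T$, using $N\ge X$,
$$\begin{aligned}
D_{t+1}&\ge H_t+(X-H_t)G_{t+1}\\
&= X-(X-H_t)(1-G_{t+1})\\
&\ge X-NR\,h_t(1-G_{t+1})\\
&= X-NR\,(G_t-G_{t+1}).
\end{aligned}$$
The last terms telescope, so
$$R\,D_1+\sum_{t=1}^T D_{t+1}\ \ge\ NR\,G_1+TX-NR\,G_1\ =\ TX.$$
Dividing by $T+R$ and taking expectations gives (1). At an equilibrium, the left side of (1) is at most $\mathrm{SW}$. ∎

### A.3 Proof of Theorems 3.2 and 4.1

The upper bound in Theorem 3.2 is Theorem 3.1. For the lower bounds, let $\rho=R$ in Theorem 3.2 and $\rho=R-1$ in Theorem 4.1. Set
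$$k_t=\rho+t,\qquad q_t=\frac{\rho}{\rho+t}.$$
Then $q_0=1$, and for $t\ge1$ we have $k_t\ge2$ and $q_t=q_{t-1}(1-1/k_t)$. Take a small rational $\varepsilon\in(0,q_T)$ and a large $N$ for which all the counts below are integers.

**The market.** There are $NR$ applicants. A uniformly random set of $(1-\varepsilon)N$ are qualified ($p_a=1$), and the others have $p_a=0$. Taking $z\equiv1$ shows that $\mathrm{OPT}(R)=(1-\varepsilon)N$, which is the first best.

Nature draws a schedule, starting from the set $S_1$ of all firms. For $t=1,\dots,T$:

1. Split $S_t$ uniformly at random into groups of size $k_t$.
2. Assign each group a distinct, uniformly random, previously unassigned qualified applicant. Her name is the round-$t$ signal, or *lead*, of every group member. Firms outside $S_t$ get no lead.
3. This applicant ranks her group in uniformly random order above all other firms. Remove each group's top-ranked member from $S_t$ to obtain $S_{t+1}$.

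All remaining comparisons in the rankings follow a fixed order of firms. We have $|S_{t+1}|=Nq_t$. Exactly $N(q_t-\varepsilon)$ qualified applicants are unassigned after round $t$.

Consider the profile in which each firm interviews its lead if it has one, and is otherwise idle. Every firm fails with probability $q_T=\prod_t(1-1/k_t)$. So $\mathrm{SW}=NT/(\rho+T)$, and
$$\mathrm{OPT}(R)/\mathrm{SW}=(1-\varepsilon)(1+\rho/T).$$
To prove that the profile is an equilibrium, it suffices to show that a deviating firm $i$, at any history, succeeds in round $t$ with probability at most $1/k_t$.

**A deviation frees no assigned applicant.** While $i$ is vacant, the other vacant firms at the start of round $t$ are those of $S_t$ with exactly one exception. Initially the exception is $i$. If the exception is top-ranked in its group, the second-ranked member hires the group's applicant and becomes the new exception. Otherwise the exception is unchanged. Since $k_t\ge2$, every assigned applicant receives an offer from a member of her group in her scheduled round.

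**Following the lead.** If $i$ has a lead, it is still the exception, so the rest of its group is present. It wins only if it is ranked first. This has probability $1/k_t$, independently of everything it has seen, even under full disclosure.

**Interviewing someone else.** Firm $i$ succeeds exactly when that applicant is qualified and unassigned through round $t$. This excludes its earlier leads. It also excludes anyone it has already interviewed, since she either failed or declined.

With no disclosure, at least $NR-2T$ other applicants remain, and they are exchangeable given $i$'s observations. For large $N$, the success probability is at most
$$\frac{N(q_t-\varepsilon)}{NR-2T}\le\frac{q_t}{R}=\frac1{k_t}\qquad(\rho=R).$$

Under full disclosure, give $i$ the names of all applicants assigned through round $t$. The unassigned applicants it has not interviewed are still exchangeable. For large $N$, they number at least $NR-N(1-q_t)-T\ge N(R-1)$. The success probability is at most $q_t/(R-1)$, which equals $1/k_t$ when $\rho=R-1$. The profile ignores disclosed information, so it remains an equilibrium when less is revealed. ∎

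### A.4 Proof of Proposition 3.3

A repeated interview cannot succeed, and the environment of a deviating firm is invariant under permutations of applicants. We may therefore assume that any new applicant it interviews in round $t$ is applicant number $t$. Interviewing her in every round maximizes the chance of a hire, so the profile is an equilibrium.

The number of qualified applicants is $N+o(N)$ in probability, which gives $\mathrm{OPT}(R)/N\to1$. Suppose that $Ny_{t-1}+o(N)$ firms are vacant at the start of round $t$, where $y_0=1$. Up to $o(N)$, equally many qualified applicants are free, and none of them has been interviewed. Each is missed in round $t$ with probability tending to $e^{-y_{t-1}/R}$. Given the past, the firms choose independently, and each choice changes the number of hires by at most one. So the vacancy rate concentrates at $y_t=y_{t-1}e^{-y_{t-1}/R}$.

Since $1+u\le e^u\le1+u+u^2$ on $[0,1]$,
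$$\frac R{y_{t-1}}+1\ \le\ \frac R{y_t}\ \le\ \frac R{y_{t-1}}+1+\frac{y_{t-1}}R .$$
The left inequality gives $y_{t-1}/R\le1/(R+t-1)\le 1/t$. Summing the right inequality then gives $R/y_T\le R+T+1+\ln T$. ∎

### A.5 Proof of Theorem 4.2

Take an optimal $z$ and condition on $\omega$. Set $y_t=(X_z-H_t)^+$ and $h_t=y_t/(NR)$, both nonincreasing in $t$. Let $\pi_{t,r}=\prod_{j=t}^r(1-h_j)$, with $\pi_{t,t-1}=1$.

Lemma A.1 no longer applies, but unsuccessful approaches are still invisible to rivals. Suppose firm $i$ is vacant at the start of round $r$ in both the original run and its deviation. Then the other firms act identically in both through round $r$, so (3) holds in that round.

A firm whose last active round in the original run is $r^*\ge t$ therefore obtains at least
$$1-\pi_{t,r^*}=\sum_{r=t}^{r^*}(\pi_{t,r-1}-\pi_{t,r})$$
by restarting at $t$. There are $N-H_{r-1}\ge y_{r-1}$ firms active in round $r$. Summing over firms and then summing by parts,
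$$\begin{aligned}
D_t&\ge H_{t-1}+\sum_{r=t}^T y_{r-1}(\pi_{t,r-1}-\pi_{t,r})\\
&\ge X_z-\sum_{r=t}^T(y_{r-1}-y_r)\pi_{t,r}-y_T\pi_{t,T}.
\end{aligned}$$
At equilibrium, $\mathbb E D_t\le\mathrm{SW}$. With $c_r=\sum_{t=1}^r\pi_{t,r}$, summing over $t=1,\dots,T$ gives
$$T\,(\mathrm{OPT}(R)-\mathrm{SW})\le\mathbb E\Big[\sum_{r=1}^T(y_{r-1}-y_r)c_r+y_Tc_T\Big].$$
Since $\pi_{t,r}\le(1-h_{r-1})^{r-t}$, we have $c_r\le\min(T,NR/y)$ whenever $0<y\le y_{r-1}$. The bracket is thus at most
$$\int_0^N\min(T,NR/y)\,dy=NR\,\big(1+\ln(T/R)\big).\qquad∎$$

### A.6 Proof of Theorem 5.1

Let $(x,z)$ be optimal in (2), and let $\phi_{a,t}=\Pr(a\in F_t)$. Define thresholds by $\lambda_{T+1}=0$ and
$$\lambda_t=\lambda_{t+1}+\frac1{NR}\sum_a x_a\phi_{a,t}(v_a-\lambda_{t+1})^+.$$
Define the fluctuations
$$\xi_t=\frac1{NR}\sum_a x_a\big(\mathbf 1\{a\in F_t\}-\phi_{a,t}\big)(v_a-\lambda_{t+1})^+,\qquad \xi=\sum_{t=1}^T|\xi_t|.$$

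**Selective sampling.** Let a deviating firm draw $a$ in round $r$ with probability $z_a/(NR)$, and interview her only if $v_a>\lambda_{r+1}$. Otherwise it stays idle. Condition on $\omega$. Let $g_r$ be its expected payoff from round $r$ on if it is vacant, and let $\alpha_a$ be its probability of hiring $a$ in round $r$.

If $v_a\le\lambda_{r+1}$, then $\alpha_a=0$. Otherwise the argument for (3) gives $\alpha_a\ge x_a\mathbf 1\{a\in F_r\}/(NR)$. So if $g_{r+1}\ge\lambda_{r+1}-\delta$ with $\delta\ge0$, then
$$g_r\ge\lambda_{r+1}+\sum_a\alpha_a(v_a-\lambda_{r+1})-\delta\ \ge\ \lambda_r-|\xi_r|-\delta.$$
Backward induction gives $g_t\ge\lambda_t-\xi$ for every $t$.

**The deviation.** Fix $t\le T+1$. Before round $t$, the firm follows its script but skips applicants of value below $\lambda_t$. It simulates the skipped results, which is possible because scores are known, and we couple these to the original results. From round $t$ on, it samples selectively.

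If the firm originally hires an applicant of value at least $\lambda_t$ before round $t$, it still does. Otherwise it either makes an early hire worth at least $\lambda_t$, or obtains $g_t$. Summing the equilibrium conditions and writing $W=\mathrm{SW}+N\mathbb E\xi$,
$$W\ge N\lambda_t+\sum_a(1-\phi_{a,t-1})(v_a-\lambda_t)^+. \tag{4}$$
We have $\sum_a x_a\le N$ and $x_a\le(1-\phi_{a,t})+x_a\phi_{a,t}$. Applying (4) at $t+1$ gives
$$\mathrm{OPT}_v(R)\le N\lambda_{t+1}+\sum_a x_a(v_a-\lambda_{t+1})^+\le W+NR(\lambda_t-\lambda_{t+1}).$$
Sum over $t=1,\dots,T$ and use $N\lambda_1\le W$, which is (4) at $t=1$. This yields $T\cdot\mathrm{OPT}_v(R)\le(T+R)W$.

**Bounding the fluctuations.** It remains to show that $N\mathbb E\xi\le T\sqrt N/R$. We use the Efron–Stein inequality (Steele, 1986): if $f$ is a function of independent inputs and $f^{(j)}$ is obtained by resampling input $j$, then $\operatorname{Var}f\le\frac12\sum_j\mathbb E(f-f^{(j)})^2$.

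Apply it to $f=\sum_{a\in F_t}x_a(v_a-\lambda_{t+1})^+$, whose summands lie in $[0,1]$. Its independent inputs are the $N$ scripts and the $m$ rankings.

By Lemma A.1, deleting a firm enlarges $F_t$, and every other firm that had hired still hires. So $F_t$ gains at most one applicant. Comparing both scripts with the run without the firm shows that resampling a script changes $f$ by at most 1.

Similarly, $F_t$ contains the free set of the run in which applicant $a$ is unavailable from the start, and has at most one more element. So resampling her ranking changes $f$ by at most 1. It changes nothing if $a\in F_t$, because she has then received no offer. At most $N$ applicants lie outside $F_t$.

Hence $\operatorname{Var}f\le\frac12(N+N)=N$, and $\mathbb E|\xi_t|\le\sqrt N/(NR)$. Summing over $t$ completes the proof. ∎

### A.7 Proof of Proposition 5.2

**Part 1.** Let all firms idle until round $T$ and then approach a uniformly random applicant. An earlier offer is held until round $T$ and survives with the same probability as an offer made then. So this is an equilibrium. Each applicant is missed with probability $(1-1/N)^N$.

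**Part 2.** There are three applicants:

- $\ell$ has value $1$ and a small score $\eta>0$, and prefers firm 1.
- $a$ has value $3/4$ and score $1$, and prefers each firm with probability $1/2$.
- $b$ has value $1/4$ and score $1$, and prefers firm 2.

Only firm 1 is told $a$'s preference. Hiring $a$ and $b$ shows that $\mathrm{OPT}_v(1)\ge1$.

Suppose $a$ prefers firm 1. Let $q$ be the probability that $\ell$ passes an interview with firm 1 before round $T$. Firm 1 earns at most $q+\frac34(1-q)$, and $q\le1-(1-\eta)^{T-1}$. It attains both bounds by interviewing $\ell$ in every round before $T$ and, failing a pass, approaching $a$ in round $T$. No other behavior attains both, so it plays this way in every equilibrium.

In either state, therefore, an offer by firm 2 to $a$ or $b$ is never declined or dropped before round $T$. Define firm 2's *default play* as its play when $\ell$ never passes and its offers are held. This is independent of $a$'s preference, includes at most one offer, and equals its actual play with probability at least $1-T\eta$.

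Let $\alpha$ be the probability that the default play makes an offer to $a$. Firm 2 earns at most $\frac38\alpha+\frac14(1-\alpha)+O(T\eta)$. It can secure $3/8$ by approaching $a$, so $\alpha\ge1-O(T\eta)$.

With probability $\frac12-O(T\eta)$, then, $a$ prefers firm 1, both firms end at $a$, and welfare is $3/4$. Otherwise welfare is at most 1, unless $\ell$ is hired, which has probability $O(T\eta)$. Thus $\mathrm{SW}\le\frac78+O(T\eta)$, and we take $\eta$ small. ∎

### A.8 Proof of Theorem 5.3

Let $W_t$ be the expected value hired in round $t$, and fix $a\in A_t$. Let firm $i$ deviate by interviewing $a$ in round $t$. If it does not hire her, it simulates the result of the interview it skipped and resumes its script.

Condition on $\omega$, and let $\gamma_i$ be firm $i$'s term in the definition of $b(a)$, including the factor $s_a$. If $a$ is originally unhired or prefers $i$ to her employer, she accepts an offer from $i$. There are three cases.

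1. If $i$ originally hires before round $t$, the deviation changes nothing. Also $\gamma_i=0$, because $w_i\ge v_a$.
2. If $i$ originally hires after round $t$ or never, then $w_i\le v_a$. The deviation yields $v_a$ on success and $w_i$ on failure, so it gains at least $\gamma_i$.
3. If $i$ originally hires in round $t$, the deviation gains at least $\gamma_i-w_i$.

Summing the equilibrium conditions over firms gives $b(a)\le W_t$. Since $\sum_tW_t=\mathrm{SW}\le N$,
$$\sum_ab(a)\le\beta N,\qquad \sum_a z_ab(a)\le\zeta N.$$

For $\theta\in[0,1]$, let $X(\theta)=\sum_{a:\,v_a>\theta}x_a$, and let $H(\theta)$ be the number of hires of value above $\theta$. Keeping only unhired applicants in $b(a)$,
$$\zeta N\ \ge\ \mathbb E\sum_{a\in F_T}x_a\sum_i(v_a-w_i)^+=\mathbb E\int_0^1\Big(\sum_{a\in F_T:\,v_a>\theta}x_a\Big)\big(N-H(\theta)\big)\,d\theta.$$
Both factors in the integrand are at least $(X(\theta)-H(\theta))^+$, because $x_a\le1$ and $X(\theta)\le N$. Moreover,
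$$\mathbb E\int_0^1\big(X(\theta)-H(\theta)\big)\,d\theta=\mathrm{OPT}_v(R)-\mathrm{SW}.$$
Jensen's inequality now gives $\mathrm{OPT}_v(R)-\mathrm{SW}\le\sqrt{\zeta N}$.

To construct the batches, cut the sorted list into $T/2$ intervals of nearly equal size. Separately, cut it into at most $T/2$ intervals at the points where cumulative $z$-weight crosses a multiple of $2NR/T$. The common refinement has fewer than $T$ intervals and satisfies both bounds. Any remaining batches are left empty. ∎
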